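# RATES OF CONVERGENCE FOR STOCHASTIC APPROXIMATION ALGORITHMS WHOSE JACOBIANS DO NOT AVERAGE

Claude

*Autonomous unpublished manuscript*

## Abstract

For the algorithm $X_{n+1}=X_n+a_nh(X_n,\xi_n)$, Kushner and Huang obtained a Gaussian diffusion limit by assuming laws of large numbers for the Jacobian $h_x(\theta,\xi_n)$ and its norm. We ask what happens if the Jacobians obey a stable limit law instead.

Let the noise be stationary with summable maximal correlations. Let $h(\theta,\xi_n)$ be centered, with more than two moments and nonsingular asymptotic covariance. Let the Jacobian be in the normal domain of attraction of a strictly stable law of index $\beta\in(0,2)$, with no clustering of large values. Suppose that $h$ is affine in $x$, or that its nonlinear part satisfies a negligibility condition. For $a_n=(n+1)^{-\alpha}$, $0<\alpha\le1/\beta$, set $U_n=(n+1)^{\alpha(1-\beta/2)}(X_n-\theta)$.

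We show that either the interpolated tails of $\{U_n\}$ converge weakly to a stationary linear jump diffusion, or $|U_n|\to\infty$ in probability. The sign of a Lyapunov exponent decides which. In one dimension, for $\alpha<1/\beta$ and a nondegenerate stable law with mass $\kappa$ on the negative axis, convergence holds exactly when $\beta\kappa>1/2$, and the limit has tail index $2\beta\kappa-1$. There are examples with summable gains which converge in probability faster than $n^{-1/2}$, and others which converge in probability although the mean field is identically zero.

## 1. Introduction

Rates of convergence for the $R^r$-valued algorithm

$$X_{n+1}=X_n+a_nh(X_n,\xi_n),\tag{1.1}$$

with correlated noise entering non-additively, were obtained by Kushner and Huang [1]. Linearization at the limit point $\theta$ produces two random coefficients, $h_n=h(\theta,\xi_n)$ and $H_n=h_x(\theta,\xi_n)$. In [1] the first obeys a central limit theorem. The second is subject to two laws of large numbers, (A3a) for $H_n$ and (A3b) for $|H_n|$, which allow it to be replaced by a constant matrix. Stability is then a condition, (A4), on the eigenvalues of that matrix.

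Later limit theory retains this replacement. This is true of the results for Markov noise [2], [3], and of the stable limit theorems for $h_n$ of infinite variance [4], [5]. The almost sure rates in [6] allow heavy-tailed $H_n$, but assume a strong law for them. For a fixed gain, random Jacobians can produce heavy tails [7], although the limit for small gains may still be Gaussian [8].

For some simple algorithms the replacement is impossible. To identify $\theta$ in the model $y_n=\varphi_n'\theta+\psi_n$, one often uses

$$h(x,\xi_n)=v_n(y_n-\varphi_n'x),\tag{1.2}$$

where $v_n$ is a bounded instrument, such as the vector of signs of $\varphi_n$. Then $h_n=v_n\psi_n$ is as well behaved as the observation noise. But $H_n=-v_n\varphi_n'$ inherits the tails of the regressor, and need not have a mean.

Here we let the normalized sums of the $H_n$ converge to a strictly stable matrix process $L$. The classical case is $L(t)=Ht$. In general the time scale, the rate, the limit and the stability condition all change. We know of no earlier rate of convergence theorem for (1.1) in this setting.

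The quadratic Liapunov function of [1] is no longer available, since the limit may have no first moment. We control the matrix products by Young's inequality [9], and apply a law of large numbers to their logarithms. Variation norms were used for stable limits on bounded time intervals in [10]; the additional difficulty here is the infinite interval. The limit is a generalized Ornstein–Uhlenbeck process [11]. The necessity of our stability condition rests on a lemma of Bougerol and Picard [12].

Section 2 contains the assumptions. Tightness is proved in Section 3, and the limit theorem and its converse in Section 4. The stability condition is evaluated in Section 5.

## 2. Terminology and Problem Formulation

Fix $\beta\in(0,2)$ and $\alpha\in(0,1/\beta]$, and set $a_n=(n+1)^{-\alpha}$. A gain matrix can be absorbed into $h$. Let $X_0$ be nonrandom, and let $h$ be Borel and continuously differentiable in $x$. We write $|\cdot|$ for the Euclidean and operator norms. The constant $K$ may change from line to line. Define

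$$\Delta t_n=a_n^\beta,\qquad t_n=\sum_{i<n}\Delta t_i,\qquad m(t)=\max\{n:t_n\le t\},$$

$$U_n=a_n^{\beta/2-1}(X_n-\theta),\qquad U^N(t)=U_{m(t_N+t)}.$$

For $\beta=1$ these are the definitions of [1]. Weak convergence of processes refers to the Skorokhod topology on $D[0,\infty)$.

Set $\gamma=0$ if $\alpha<1/\beta$, and $\gamma=1/\beta-1/2$ if $\alpha=1/\beta$. The numbers $g_n=(a_n/a_{n+1})^{1-\beta/2}$ decrease, and $g_n=1+\gamma\Delta t_n+o(\Delta t_n)$. Define

$$Z_n=g_na_nH_n,\qquad w_n=g_n\sqrt{\Delta t_n}\,h_n,\qquad D_n=\int_0^1[h_x(\theta+t(X_n-\theta),\xi_n)-H_n]\,dt.$$

Then

$$U_{n+1}=(I+Z_n+\gamma\Delta t_nI+d_n)U_n+w_n,\tag{2.1}$$

where $d_n=(g_n-1-\gamma\Delta t_n)I+g_na_nD_n$. Finally, let $e_n=\Delta t_n+|Z_n|$ if $\beta<1$, and $e_n=\Delta t_n$ otherwise.

**Assumptions.**

**(B1)** $\{\xi_n\}$ is stationary and $\sum_k\rho(k)<\infty$, where $\rho(k)$ is the maximal correlation between $\sigma(\xi_i,i\le0)$ and $\sigma(\xi_i,i\ge k)$.

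**(B2)** $Eh_0=0$, and $E|h_0|^{q_0}<\infty$ for some $q_0>2$. Set $R=\sum_{k=-\infty}^{\infty}Eh_0h_k'$.

**(B3)** As $t\to\infty$, the measures $t^\beta P\{|H_0|>t,\ H_0/|H_0|\in\cdot\}$ converge weakly to a finite measure $\sigma$, possibly zero. If $\beta>1$, then $EH_0=0$. If $\beta=1$, then $EH_01_{\{|H_0|\le t\}}$ converges to a matrix $H$.

**(B4)** For each $k\ge1$, $t^\beta P\{|H_0|>t,\ |H_k|>t\}\to0$ as $t\to\infty$.

**(B5)** $a_n|D_n|/e_n\to0$ w.p. 1.

**Remarks on the assumptions.** By (B3), the sum of $k$ independent copies of $H_0$, divided by $k^{1/\beta}$, converges in distribution without centering. An integrable $H_0$ satisfies (B3) and (B4) with $\beta=1$ and $\sigma=0$.

Both noise models discussed in [1] satisfy (B1). They are $\phi$-mixing sequences with $\sum\phi_k^{1/2}<\infty$, and stable Gaussian autoregressions. For the latter, (B4) follows from (B3) if the innovations have nonsingular covariance. Indeed, $\rho(k)<1$, and Gaussian hypercontractivity bounds the probability in (B4) by $P\{|H_0|>t\}^{2/(1+\rho(k))}$.

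Condition (B5) is trivial for affine $h$, such as (1.2). For $\beta=1$ it is the remainder condition in (A2) of [1]. For $\beta<1$ it holds whenever $h_x(x,\xi)-h_x(\theta,\xi)$ is bounded. We do not assume that $X_n\to\theta$.

**Some consequences.** Let the $y_j$ be square integrable functions of successive disjoint blocks of $\{\xi_n\}$. By (B1),

$$E\Big|\sum_j(y_j-Ey_j)\Big|^2\le K\sum_jE|y_j|^2.\tag{2.2}$$

In polar coordinates $Z=xG$, $|G|=1$, define $\mu(dZ)=\beta x^{-1-\beta}dx\,\sigma(dG)$. For $\epsilon>0$ let

$$b_\epsilon=\frac{\beta}{1-\beta}\,\epsilon^{1-\beta}\int G\,\sigma(dG)\quad(\beta\ne1),\qquad b_\epsilon=H\quad(\beta=1).$$

From (B3), with an integration of the tails for the truncated mean, we get

$$P\{|Z_n|>x\}\le K\Delta t_nx^{-\beta},\qquad x>0,\tag{2.3}$$

$$\frac{Ef(Z_n)1_{\{|Z_n|>\epsilon\}}}{\Delta t_n}\to\int_{|Z|>\epsilon}f\,d\mu,\qquad \frac{EZ_n1_{\{|Z_n|\le\epsilon\}}}{\Delta t_n}\to b_\epsilon,\tag{2.4}$$

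for bounded continuous $f$. When $\beta=1$, (B3) forces $\int G\,d\sigma=0$.

**The limit process.** Take a Poisson process of times and matrices with intensity $dt\,\mu(dZ)$, $-\infty<t<\infty$. Let $L^\epsilon$ have drift $b_\epsilon$, and let its jumps be the matrices of norm greater than $\epsilon$. As $\epsilon\to0$, $L^\epsilon$ converges to a strictly $\beta$-stable process $L$. The difference $L-L^\epsilon$ is a martingale with variance $O(\epsilon^{2-\beta})$ per unit time.

Let $B$ be a standard Wiener process independent of $L$. The limit equation is

$$dU=\gamma U\,dt+dL\,U(t-)+R^{1/2}dB.\tag{2.5}$$

Let $\Phi(s,t)$ solve $d\Phi=dL\,\Phi(s,t-)$ with $\Phi(s,s)=I$, and set $C(s,t)=e^{\gamma(t-s)}\Phi(s,t)$. These matrices are invertible, because $\det(I+Z)\ne0$ for $\mu$-almost every $Z$. The solution of (2.5) is

$$U(t)=C(0,t)U(0)+V(t),\qquad V(t)=\int_0^tC(s,t)R^{1/2}dB(s).$$

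Given $L$, the vector $V(t)$ is Gaussian.

Lemmas 2 and 4 below, with Fatou's lemma, show that $E\log^+|\Phi(0,1)|<\infty$. By the Furstenberg–Kesten theorem, w.p. 1,

$$\lim_{k\to\infty}\frac1k\log|\Phi(0,k)|=\inf_{k\ge1}\frac1kE\log|\Phi(0,k)|=:\lambda.\tag{2.6}$$

The stability condition will be $\lambda+\gamma<0$. For $\beta=1$ and $\sigma=0$, this is (A4) of [1]. Multiplying $h$ by a number $A>0$ multiplies $\lambda$ by $A^\beta$.

## 3. Tightness of $\{U_n\}$

Fix $p$ and $q$ with

$$\max(1,\beta)<p<2<q\le\min(3,q_0),\qquad 1/p+1/q>1.$$

For a sequence $y$ on a finite interval $J$ of integers, let $y(J)=\sum_{n\in J}y_n$. Define

$$\|y\|_p=\sup\Big(\sum_i|y(J_i)|^p\Big)^{1/p},$$

where the supremum is over partitions of $J$ into intervals $J_i$. Then $\|y\|_q\le\|y\|_p\le\sum|y_n|$, and $\|y\|_p^p$ is superadditive as a function of the interval. Young's inequality for finite sequences [9] states that

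$$\Big|\sum_{i<n}z_ny_i\Big|\le K\|z\|_p\|y\|_q,$$

where the sum is over pairs in $J$ and $K$ depends only on $p,q,r$.

**Lemma 1.** *Let $u_{n+1}=(I+z_n)u_n+w_n$ for $n\in J$, with initial value $u_*$ and arbitrary $z_n,w_n$. Set $[u]=|u_*|+\|\Delta u\|_q$, where $\Delta u_n=u_{n+1}-u_n$. For $F\subset J$ let*

$$\Gamma=1+\|z1_{F^c}\|_p^p+\sum_{n\in F}\log(2+|z_n|).$$

*Then*

$$\max|u_n|\le[u]\le e^{K\Gamma}(|u_*|+\|w\|_q).\tag{3.1}$$

*If $\tilde u$ is the solution with $\tilde z$ in place of $z$, then*

$$\max|u_n-\tilde u_n|\le e^{K(1+\|z\|_p^p+\|\tilde z\|_p^p)}\,\|z-\tilde z\|_p\,(|u_*|+\|w\|_q).\tag{3.2}$$

**Proof.** By Young's inequality and superadditivity, there is a constant $c$ such that, on any interval and for any sequences $z,u$,

$$\|zu\|_q\le\|zu\|_p\le c\|z\|_p[u].\tag{3.3}$$

Hence the solution satisfies $[u]\le2(|u_*|+\|w\|_q)$ on any interval where $c\|z\|_p\le1/2$.

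Cut $J$ into pieces from left to right. End a piece at the first index which belongs to $F$, or which makes $c\|z1_{F^c}\|_p$ exceed $1/2$ on that piece. There are at most $K\Gamma$ pieces.

The preceding bound applies to each piece with its last index $n$ removed. Restoring this index gives

$$[u]+\|w\|_q\le4(1+|z_n|)(|u_*|+\|w\|_q).$$

Here $[u]$ and $u_*$ refer to the piece, and $\|w\|_q$ to all of $J$. For last indices outside $F$, use $\log(1+|z_n|)\le1+|z_n|^p$. The product of the factors $4(1+|z_n|)$ is then at most $e^{K\Gamma}$. Iterating, and adding over the pieces, yields (3.1).

The difference $u-\tilde u$ solves the recursion with coefficients $\tilde z$, initial value zero and forcing term $(z-\tilde z)u$. Thus (3.2) follows from (3.3) and two applications of (3.1) with $F$ empty. Q.E.D.

Call $J$ a *window* if $\sum_J\Delta t_n\le T$, for a fixed $T$. Constants may depend on $T$, but not on the window. Define

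$$S_n^\epsilon=Z_n1_{\{|Z_n|\le\epsilon\}}-EZ_n1_{\{|Z_n|\le\epsilon\}}.$$

**Lemma 2.** *Assume (B1) to (B3). On each window $J$, for $\epsilon\le1$,*

$$E\|S^\epsilon\|_p^2\le K\epsilon^{2(1-\beta/p)},\qquad E\|w\|_q^2\le K.\tag{3.4}$$

*There is also a function $Q_J\ge1$ of $\{\xi_n,n\in J\}$, with $E(\log Q_J)^{2/p}\le K$, which has the following property. For all matrices $d_n$ with $|d_n|\le e_n$, every solution of (2.1) on $J$, with or without the terms $w_n$, is bounded by $Q_J(1+|u_*|)$, where $u_*$ is its initial value.*

**Proof.** Since $\log(\Delta t_n/\Delta t_{n+1})\le\Delta t_n$, the $\Delta t_n$ in a window are comparable. Extend all sequences by zeros so that the length becomes the next power of two, say $2^M$. Then $\Delta t_n\le K2^{-M}$ on $J$.

Let $\mathcal D_l$ be the partition into $2^l$ equal intervals, and fix $l_0\le M$. Any interval is a disjoint union of at most two members of each $\mathcal D_l$, $l\le l_0$, and at most two fragments of members of $\mathcal D_{l_0}$. Minkowski's inequality gives

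$$\|y\|_p\le2\sum_{l\le l_0}\Big(\sum_{A\in\mathcal D_l}|y(A)|^p\Big)^{1/p}+2\Big(\sum_{A\in\mathcal D_{l_0}}\Big(\sum_{n\in A}|y_n|\Big)^p\Big)^{1/p}.\tag{3.5}$$

For $\delta\le1$, let $y_n$ be $Z_n1_{\{\delta/2<|Z_n|\le\delta\}}$ minus its mean. Set $\nu=\min(\delta^{-\beta},2^M)$, and choose $l_0$ with $2^{l_0}\le\nu<2^{l_0+1}$. By (2.3), $P\{|Z_n|>\delta/2\}\le K\nu2^{-M}$. By (2.2),

$$E|y(A)|^2\le K\delta^2\nu2^{-l},\qquad A\in\mathcal D_l.$$

For $l=l_0$ the same bound holds for $\sum_A|y_n|$, whose mean is $O(\delta)$ and whose variance is $O(\delta^2)$. Hölder's inequality in (3.5) now yields

$$E^{1/2}\|y\|_p^2\le K\delta\nu^{1/2}\sum_{l\le l_0}2^{l(1/p-1/2)}\le K\delta^{1-\beta/p}.$$

Summing over $\delta=2^{-j}\epsilon$ proves the first half of (3.4).

By [13], a centered stationary sequence with finite $q$th moment and $\sum_i\rho^{2/q}(2^i)<\infty$ satisfies $E|h_1+\dots+h_k|^q\le Kk^{q/2}$. This applies here, since $\rho(k)=O(1/k)$. The weights in $w_n$ are monotone, so summation by parts gives

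$$E|w(A)|^q\le K\Big(\sum_A\Delta t_n\Big)^{q/2}\tag{3.6}$$

for intervals $A\subset J$. Use (3.5) with $q$ in place of $p$ and $l_0=M$. The $L^q$ norm of $\|w\|_q$ is then at most $K\sum_l2^{l(1/q-1/2)}$, which proves the second half of (3.4).

Finally, apply (3.1) with $z_n=Z_n+\gamma\Delta t_nI+d_n$ and $F=\{n:|Z_n|>1\}$. By (2.4), $\Gamma\le K\Gamma_J$, where

$$\Gamma_J=1+\|S^1\|_p^p+\Big(\sum_{F^c}e_n\Big)^p+\sum_F\log(2+|Z_n|).$$

Write the last two sums as sums over $J$ with indicators. By (2.3), their terms have first and second moments $O(\Delta t_n)$. So (2.2) and (3.4) give $E\Gamma_J^{2/p}\le K$. Take $Q_J=e^{K\Gamma_J}(1+\|w\|_q)$. Q.E.D.

These estimates, with (2.3), also show that $\|Z\|_p$ and $\sum_Je_n$ are bounded in probability, uniformly over windows.

Fix $\epsilon>0$. Let $W^N(t)$ and $P^N(t)$ be the sums of $w_n$ and of $Z_n1_{\{|Z_n|>\epsilon\}}$, respectively, over $N\le n<m(t_N+t)$. In the next two lemmas, $\chi_N$ is any vector function of $\{\xi_i,i<N\}$ which converges in distribution to some $\chi$. The index $N$ may run through a subsequence.

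**Lemma 3.** *Under (B1) to (B4), $(\chi_N,P^N,W^N)$ converges weakly to $(\chi,\ L^\epsilon(t)-b_\epsilon t,\ R^{1/2}B)$, with independent components.*

**Proof.** Consider intervals $J$ with $\min J\to\infty$ and $\sum_J\Delta t_n\to\delta\le1$. Let $A_n=\{|Z_n|>\epsilon\}$, and let $\nu$ count the $A_n$, $n\in J$, which occur. For fixed $k$, (B4) gives $P(A_n\cap A_{n+k})=o(\Delta t_n)$. For every $k$,

$$P(A_n\cap A_{n+k})\le K\Delta t_n(\Delta t_{n+k}+\rho(k)).$$

Consequently

$$\limsup E\nu\le K\delta,\qquad\limsup E\nu(\nu-1)\le K\delta^2.\tag{3.7}$$

Let $f$ be a real linear function on matrices and $v$ a vector. Set $x=\sum_Jf(Z_n)1_{A_n}$ and $y=v'w(J)$. By (B1) and dominated convergence over the lags, $Ey^2\to\delta v'Rv$. Apart from terms which vanish as $\min J\to\infty$, (2.4), (3.6) and (3.7) give

$$E(e^{ix}-1)=\delta\int_{|Z|>\epsilon}(e^{if}-1)\,d\mu+O(\delta^2),$$

$$E(e^{iy}-1)=-\tfrac12\delta v'Rv+O(\delta^{q/2}),$$

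$$E|(e^{ix}-1)(e^{iy}-1)|\le2E^{1/q}|y|^q\,P\{\nu\ge1\}^{1-1/q}=O(\delta^{3/2-1/q}).$$

All three error terms are $o(\delta)$.

The increments over finitely many successive intervals are asymptotically independent of each other and of $\chi_N$. To see this, delete the first $k$ terms of each interval. The deleted terms tend to zero in probability, and the joint characteristic function of what remains factors up to $O(\rho(k))$. Now divide any fixed time interval into pieces of length $\delta$, let $N\to\infty$, and then let $\delta\to0$. This proves convergence of the finite-dimensional distributions.

By (3.6) and the maximal inequality [14, Theorem 10.2], $\{W^N\}$ is tight with continuous limits. On a bounded time interval the number and sizes of the jumps of $P^N$ are tight. By (3.7), the limiting probability of a jump within $\delta$ of another jump, or of the origin, is $O(\delta)$. Hence the pair is tight. Q.E.D.

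Let $C^N(t)$ be the product of the matrices in (2.1) over $N\le n<m(t_N+t)$, with later factors on the left. Let $V^N(t)$ be the interpolated solution which starts from zero at index $N$. Thus

$$U^N(t)=C^N(t)U_N+V^N(t).\tag{3.8}$$

**Lemma 4.** *Assume (B1) to (B4), and let the $d_n$ be any random matrices with $|d_n|/e_n\to0$ w.p. 1. Then $(\chi_N,C^N,V^N)$ converges weakly to $(\chi,C(0,\cdot),V)$, with $\chi$ independent of $(L,B)$.*

**Proof.** Replace $z_n=Z_n+\gamma\Delta t_nI+d_n$ by

$$\tilde z_n=Z_n1_{\{|Z_n|>\epsilon\}}+(b_\epsilon+\gamma I)\Delta t_n.$$

On a window starting at $N$, (2.4) shows that $\|z-\tilde z\|_p$ is at most $\|S^\epsilon\|_p$ plus a term tending to zero in probability. Also $\|z\|_p$ and $\|w\|_q$ are tight. By (3.2) and (3.4), the resulting uniform error in $(C^N,V^N)$ tends to zero in probability as $N\to\infty$ and then $\epsilon\to0$.

We use the following case of [15, Theorem 5.4]. Suppose that adapted processes $(Y^k,W^k)$ converge jointly in distribution. Suppose also that, on bounded intervals, $Y^k$ is the sum of a martingale with uniformly bounded second moments and a process with tight total variation. Then the solutions of $u^k=W^k+\int dY^k\,u^k(s-)$ converge, jointly with the data, to the solution of the limit equation.

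By this result and Lemma 3, for fixed $\epsilon$ the modified processes converge to those defined by (2.5) with $L^\epsilon$ in place of $L$. By the same result, the latter converge to $(C(0,\cdot),V)$ as $\epsilon\to0$. Q.E.D.

Under (B5), the actual $d_n$ of (2.1) satisfy the hypothesis of Lemma 4.

**Theorem 1.** *Under (B1) to (B5), if $\lambda+\gamma<0$, then $\{U_n\}$ is tight.*

**Proof.** Choose $u>0$ with $\lambda+\gamma<-4u$. Along the integers,

$$T^{-1}(\log|C(0,T)|+4uT)^+\to0\quad\text{w.p. 1}.$$

These variables are dominated by averages of independent, identically distributed integrable variables, so the convergence also holds in mean. Fix an integer $T\ge1$ such that, with $c=uT$,

$$E(\log|C(0,T)|+4c)^+<c/2.$$

Let $n_j=m(jT)$, $J_j=[n_j,n_{j+1})$ and $Q_j=Q_{J_j}$. For $\eta\in[0,1]$, let $\bar C_j$ be the largest norm of the matrix product in (2.1) over $J_j$, among all choices with $|d_n|\le\eta e_n$. Set $Y_j=(\log\bar C_j+4c)^+$. This variable depends only on the noise in $J_j$.

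For $\eta=0$, Lemma 4 shows that $\bar C_j$ converges in distribution to $|C(0,T)|$. By (3.2), allowing $\eta>0$ changes $\bar C_j$ by at most $\eta$ times a tight sequence. By Lemma 2, $EY_j^{2/p}\le K$ uniformly in $j$ and $\eta$. We can therefore fix $\eta>0$ and $j_0$ such that $EY_j\le c/2$ for $j\ge j_0$. By (B5), increasing $j_0$ makes the probability of

$$\Omega_0=\{|d_n|\le\eta e_n\text{ for all }n\ge n_{j_0}\}$$

as close to one as desired.

Consider a sum of at most $k$ consecutive $Y_j$ with $j\ge j_0$. The probability that some term exceeds $k$ is at most $Kk^{1-2/p}$. After truncation at $k$, the sum has mean at most $ck/2$ and, by (2.2), variance at most $Kk^{3-2/p}$. Thus

$$P\Big\{\sum Y_j>ck\Big\}\le Kk^{1-2/p}.\tag{3.9}$$

Fix $i>j_0$ and a power of two $k_0$. Apply (3.9) to the sums ending at $i-1$, for $k=k_0,2k_0,4k_0,\dots$. Since $Y_j\ge0$, outside a set of probability at most $Kk_0^{1-2/p}$ we have

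$$\sum_{j=i-k}^{i-1}Y_j\le2c(k+k_0),\qquad\text{hence}\qquad\prod_{j=i-k}^{i-1}\bar C_j\le e^{2ck_0-2ck},$$

for all $k\le i-j_0$. By Lemma 2 and Markov's inequality, outside another such set, $Q_{i-k}\le e^{c(k+k_0)}$ for all $0\le k\le i-j_0$.

On $\Omega_0$ we have $|U_{n_{j+1}}|\le\bar C_j|U_{n_j}|+Q_j$ for $j\ge j_0$. So, on $\Omega_0$ and off the two exceptional sets,

$$|U_{n_i}|\le e^{2ck_0}|U_{n_{j_0}}|+e^{3ck_0+2c}\sum_{k\ge1}e^{-ck},$$

and $|U_n|\le e^{ck_0}(1+|U_{n_i}|)$ for $n\in J_i$. These bounds do not depend on $i$, and $k_0$ is arbitrary. Q.E.D.

## 4. Weak Convergence of $\{U^N(\cdot)\}$ and the Rate of Convergence

Define the increasing family of random matrices

$$\Sigma_T=\int_{-T}^0C(s,0)\,R\,C(s,0)'\,ds.$$

Let $\mathcal N$ be a standard normal vector independent of $L$.

**Theorem 2.** *Assume (B1) to (B5).*

*(a) If $\lambda+\gamma<0$, then $\Sigma_\infty$ is finite w.p. 1, and $U^N(\cdot)$ converges weakly to the stationary solution of (2.5). In particular,*

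$$n^{\alpha(1-\beta/2)}(X_n-\theta)\Rightarrow\Sigma_\infty^{1/2}\mathcal N.$$

*(b) If $\lambda+\gamma\ge0$ and $R$ is nonsingular, then $|U_n|\to\infty$ in probability.*

**Proof.** Projection on a leading eigenvector of $\Sigma_T$ gives

$$\sup_yP\{|y+\Sigma_T^{1/2}\mathcal N|\le x\mid L\}\le\min(1,x|\Sigma_T|^{-1/2}).\tag{4.1}$$

For an integer $T$, set $N=m(t_n-T)$. Then $t_n-t_N\to T$, and the limits in Lemma 4 are continuous at $T$ w.p. 1. Below, $C^N$ and $V^N$ are evaluated at $t_n-t_N$. After a shift of time, their joint limit is $(C(-T,0),\Sigma_T^{1/2}\mathcal N)$.

*Part 1.* Suppose that $\lambda+\gamma<0$. We identify the limit by starting further back in time, as in [1].

Let $U_n$ converge in distribution along a subsequence. By Theorem 1, $U_N$ converges to some $\chi_T$ along a further subsequence. By (3.8) and Lemma 4, the limit of $U_n$ has the law of

$$C(-T,0)\chi_T+\Sigma_T^{1/2}\mathcal N.$$

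The family $\{\chi_T\}$ is tight, and $C(-T,0)\to0$ in probability. Hence $\Sigma_T^{1/2}\mathcal N$ converges to that same law as $T\to\infty$. By (4.1), $\Sigma_\infty$ is finite w.p. 1. Every subsequential limit is therefore the law of $\Sigma_\infty^{1/2}\mathcal N$.

This is the marginal law of the stationary solution $\int_{-\infty}^tC(s,t)R^{1/2}dB(s)$. It is the only invariant law, since $C(0,T)\to0$. Lemma 4 with $\chi_N=U_N$ completes the proof of (a).

*Part 2.* Under the hypotheses of (b), we claim that $|\Sigma_T|\to\infty$ w.p. 1. The matrices $C(-k,0)$ are invertible, so boundedness of $\Sigma_T$ is a tail event. Suppose that it has probability one. Write

$$\Sigma_\infty=\sum_{k\ge0}C(-k,0)M_kC(-k,0)',\qquad M_k=\int_{-k-1}^{-k}C(s,-k)RC(s,-k)'\,ds.$$

The $M_k$ are positive definite and identically distributed. Each $M_k$ is independent of the increments of $L$ on $[-k,0]$. Choose $c>0$ with $P\{M_k\ge cI\}\ge1/2$.

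By the conditional Borel–Cantelli lemma, if $|C(-k,0)|>\delta$ infinitely often, then w.p. 1 infinitely many terms of the series have norm at least $c\delta^2$. Hence $C(-k,0)\to0$ w.p. 1.

Lemma 3.4 of [12] concerns stationary ergodic matrices $A_k$ with $E\log^+|A_0|<\infty$. It states that if $A_0A_{-1}\cdots A_{-k}\to0$ w.p. 1, then the top Lyapunov exponent is strictly negative. Here it gives $\lambda+\gamma<0$, a contradiction.

*Part 3.* Fix $x,y>0$, and let $\chi_N=U_N1_{\{|U_N|\le y\}}$. Let $s_N$ be the smallest singular value of $C^N$. By (3.8),

$$P\{|U_n|\le x\}\le P\{s_Ny\le x+|V^N|\}+P\{|C^N\chi_N+V^N|\le x\}.$$

Since the limit of $C^N$ is invertible, the upper limit of the first term tends to zero as $y\to\infty$. For the second term, pass to subsequences along which $\chi_N$ converges, and use Lemma 4 and (4.1). We obtain

$$\limsup_nP\{|U_n|\le x\}\le E\min(1,x|\Sigma_T|^{-1/2}).$$

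Let $T\to\infty$ and use Part 2. Q.E.D.

## 5. The Stability Condition

First let $r=1$ and $\sigma\ne0$. Set $\kappa=P\{L(1)<0\}$. This is the limiting probability that a long sum of independent copies of $H_0$ is negative. In Zolotarev's parametrization [16], there is a $c>0$ such that $\mu$ has density

$$\frac c\pi\,\Gamma(1+\beta)\,|x|^{-1-\beta}\big[\sin(\pi\beta\kappa)1_{\{x<0\}}+\sin(\pi\beta(1-\kappa))1_{\{x>0\}}\big].\tag{5.1}$$

Here $\Gamma$ is the gamma function, $0\le\beta\kappa\le1$, and $H=c\cos\pi\kappa$ when $\beta=1$.

**Theorem 3.** *Assume (B1) to (B5), with $r=1$, $\sigma\ne0$ and $R>0$. Then*

$$\lambda=c\,\Gamma(\beta)\cos(\pi\beta\kappa).$$

*If $\alpha<1/\beta$, then $U_n$ converges in distribution if and only if $\beta\kappa>1/2$. In that case its limit $U$ satisfies*

$$P\{|U|>x\}\sim c_0\,x^{-(2\beta\kappa-1)}\quad(x\to\infty),\qquad0<c_0<\infty.$$

*In particular, $E|U|=\infty$.*

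The exponent (5.2) below is known from the theory of ricocheted stable processes [17]. For one-sided jumps, the value $1/2$ also marks the recurrence boundary for reflected random walks [18].

**Proof.** The process $\log|\Phi(0,t)|$ is a Lévy process. For $0<s<\beta$ we have $E|\Phi(0,t)|^s=e^{t\Psi(s)}$, where

$$\Psi(s)=\lim_{\epsilon\to0}\Big[sb_\epsilon+\int_{|x|>\epsilon}(|1+x|^s-1)\,\mu(dx)\Big].$$

For $\beta<1$, the beta integral gives

$$\int_0^\infty\frac{(1+x)^s-1}{x^{1+\beta}}\,dx=\frac{\Gamma(-\beta)\Gamma(\beta-s)}{\Gamma(-s)},$$

$$\int_0^\infty\frac{|1-x|^s-1}{x^{1+\beta}}\,dx=\frac{\Gamma(-\beta)\Gamma(1+s)}{\Gamma(1+s-\beta)}+\frac{\Gamma(\beta-s)\Gamma(1+s)}{\Gamma(1+\beta)}.$$

For $\beta>1$ the same formulas hold with the linear terms subtracted from the numerators. Insert (5.1) and use the reflection formula. The result is

$$\Psi(s)=\frac{2c}\pi\,\Gamma(1+s)\Gamma(\beta-s)\sin\frac{\pi s}2\,\cos\Big(\pi\beta\kappa-\frac{\pi s}2\Big).\tag{5.2}$$

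For $\beta=1$, continuity in the symmetric case shows that the jumps contribute $cs\sin(\pi\kappa)\tan(\pi s/2)$. Adding $sH$ gives (5.2) again. Now $\lambda=\Psi'(0)$, and the criterion follows from Theorem 2.

Let $\gamma=0$ and $s=2\beta\kappa-1>0$. Then $s<\beta$, $s\le1$ and $\Psi(s)=0$. The limit has the same law as $\Phi(0,1)U+V(1)$, with $U$ independent of the pair $(\Phi,V)=(\Phi(0,1),V(1))$.

Goldie's theorem [19, Theorem 4.1] gives the stated tail under the following conditions:

- $E|\Phi|^s=1$, and $E|\Phi|^s\log^+|\Phi|$ and $E|V|^s$ are finite;
- the law of $\log|\Phi|$ is nonarithmetic;
- $V$ is not a fixed multiple of $1-\Phi$.

The conditions on $\Phi$ follow from (5.1) and (5.2). Given $L$, the variable $V$ is nondegenerate Gaussian, which gives the last condition. By time reversal, $E|V|^s\le KE\sup_{t\le1}|\Phi(0,t)|^s$. This is finite by Doob's inequality, since $|\Phi(0,t)|^s$ is a martingale with a moment of order greater than one. Q.E.D.

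**Two examples.** Consider (1.2) with $r=1$. Let $\{\varphi_n\}$ and $\{\psi_n\}$ be independent sequences, each independent and identically distributed. Suppose that $t^\beta P\{|\varphi_0|>t\}$ has a positive finite limit, and that $\psi_0$ is centered and nondegenerate with a third moment.

(i) Let $v_n=A\,\mathrm{sgn}\,\varphi_n$, with $A>0$, and let $\beta<1$. Then $\kappa=1$, so $\lambda<0$ exactly when $\beta>1/2$. In that case the usual gain $1/(n+1)$ gives the rate $n^{-(1-\beta/2)}$ for every $A$. For large $A$, the *summable* gain $(n+1)^{-1/\beta}$ gives the rate $n^{-(1/\beta-1/2)}$. Every exponent in $(1/2,3/2)$ occurs in this way.

(ii) Let the $v_n$ be fair random signs, independent of each other and of the data, and let $1<\beta<2$. Then $Eh(x,\xi_n)=0$ for *every* $x$, and $X_n$ is a martingale. But $\kappa=1/2$, so $\lambda<0$. For each $\alpha<1/\beta$, $X_n$ converges in probability to the true parameter at the rate $n^{-\alpha(1-\beta/2)}$. The limit has tail index $\beta-1$.

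We return to general $r$. For a unit vector $v$, let

$$\zeta(G,v)=v'Gv+i\,|Gv-(v'Gv)v|,$$

so that $|v+xGv|=|1+x\zeta(G,v)|$ for real $x$. Complex powers use the argument in $(-\pi,\pi]$. Define

$$\ell(v)=\frac\pi{\sin\pi\beta}\int\mathrm{Re}\,\zeta(G,v)^\beta\,\sigma(dG)\qquad(\beta\ne1),$$

$$\ell(v)=v'Hv+\frac\pi2\int\mathrm{Im}\,\zeta(G,v)\,\sigma(dG)\qquad(\beta=1).$$

**Theorem 4.** *Assume (B3). If $\beta=1$, assume also that $\sigma$ is invariant under $G\mapsto-G$.*

*(a) $\min_v\ell(v)\le\lambda\le\max_v\ell(v)$.*

*(b) If $\beta\le1/2$, then $\lambda\ge0$.*

*(c) Let $\beta<1$, and let $\sigma$ be a positive mass at one matrix $G$. Then $\lambda<0$ if and only if every eigenvalue $\zeta$ of $G$ is nonzero and satisfies $|\arg\zeta|>\pi/(2\beta)$.*

*(d) Let $\beta=1$, and let $\Lambda=\frac\pi2\int f(G)\,G\,\sigma(dG)$, where $f$ is real and measurable with $|f|\le1$. Then every eigenvalue of $H+i\Lambda$ has real part at most $\lambda$.*

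**Proof.** *Part 1.* For complex $\zeta$,

$$\int_0^\infty\big[\log|1+x\zeta|-x\,\mathrm{Re}\,\zeta\;1_{\{\beta>1\}}\big]\frac{\beta\,dx}{x^{1+\beta}}=\frac{\pi\,\mathrm{Re}\,\zeta^\beta}{\sin\pi\beta}\qquad(\beta\ne1),\tag{5.3}$$

$$\int_0^\infty\log|1-x^2\zeta^2|\,\frac{dx}{x^2}=\pi|\mathrm{Im}\,\zeta|.$$

For $\zeta>0$, (5.3) follows by integration by parts. It extends to the slit plane by analytic continuation, and to the negative axis by dominated convergence. The second identity is the case $\beta=1/2$ after a substitution.

These identities show that

$$\ell(v)=\lim_{\epsilon\to0}\Big[v'b_\epsilon v+\int_{|Z|>\epsilon}\log|v+Zv|\,\mu(dZ)\Big].$$

Let $v_t$ be the direction of $\Phi(0,t)v$. As in Khasminskii's formula for linear diffusions, Itô's formula gives

$$\log|\Phi(0,t)v|=\int_0^t\ell(v_s)\,ds+M(t),$$

where $M$ is a compensated sum of jumps. Scaling and the bounds $|1-x|\le|1+xe^{i\phi}|\le1+x$ show that $\sup_v\int\log^2|v+Zv|\,d\mu<\infty$. Hence $EM(t)^2\le Kt$. Letting $v$ run through a basis proves (a).

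*Part 2.* For $\beta<1$, $\Phi(0,t)$ is the absolutely convergent product of the matrices $I+Z$ over the jumps of $L$. By (5.3),

$$rE\log|\Phi(0,k)|\ge E\log|\det\Phi(0,k)|=\frac{k\pi}{\sin\pi\beta}\int\sum_j\mathrm{Re}\,\zeta_j(G)^\beta\,\sigma(dG),$$

where the $\zeta_j(G)$ are the eigenvalues of $G$. Each term is nonnegative if $\beta\le1/2$. This proves (b).

For (c), write the jumps as $x_jG$. On a generalized eigenspace, $G=\zeta I+G_0$ with $G_0$ nilpotent, and

$$\Phi(0,t)=\prod_j(1+x_j\zeta)\prod_j(I+y_jG_0),\qquad y_j=\frac{x_j}{1+x_j\zeta}.$$

The norm of the second product lies between $1$ and $K(1+\sum|y_j|)^{r-1}$. As a function of $t$, $\sum|y_j|$ is a subordinator with a finite logarithmic moment, so $\log(1+\sum|y_j|)=o(t)$ w.p. 1. By (5.3) and the law of large numbers, $\lambda$ is a positive multiple of the largest $\mathrm{Re}\,\zeta^\beta$. This proves (c).

*Part 3.* For (d) we use Herman's subharmonicity argument [20]. The replacement of Cauchy noise by an imaginary constant goes back to Lloyd [21].

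The case $\sigma=0$ is immediate, so let $\sigma$ have total mass $\bar\sigma>0$. Since $\lambda$ depends only on $L$, we may choose a convenient noise sequence. Let

$$H_n=H+\tfrac\pi2\bar\sigma\,c_nG_n,$$

where the $c_n$ are standard Cauchy, the $G_n$ have law $\sigma/\bar\sigma$, and all are independent. This sequence satisfies (B1), (B3) and (B4) with the given $H$ and $\sigma$. Take $\alpha=1/2$, $h_n=0$ and $d_n=0$.

For complex $\zeta$, the Poisson formula gives $E\log|c_n-\zeta|=\max_\pm\log|\pm i-\zeta|$. By factoring, every scalar polynomial $F$ satisfies

$$E\log|F(c_n)|\ge\log|F(\pm i)|$$

for either sign. The same holds for matrix polynomials. Indeed, apply the scalar inequality to $u^*F(\cdot)v$, with unit vectors $u,v$ which attain the norm at the chosen point.

Now $C^N(T)$ is a polynomial in each $c_n$. Choose signs $s_n$ with $E(s_n\mid G_n)=f(G_n)$, so that the pairs $(s_n,G_n)$ are independent of each other and of the $c_n$. Replace the $c_n$ by $is_n$ one at a time, and call the resulting product $\tilde C^N(T)$. Then

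$$E\log|C^N(T)|\ge E\log|\tilde C^N(T)|.$$

The new coefficients are bounded and independent, with mean $H+i\Lambda$. Lemma 4, applied in $R^{2r}$ with $\sigma=0$, shows that $\tilde C^N(T)\to e^{T(H+i\Lambda)}$ in probability. For large $N$ these products and their inverses are uniformly bounded, so the expected logarithms converge too.

On the left side, the positive parts are uniformly integrable by Lemma 2. Lemma 4 and Fatou's lemma now give

$$E\log|\Phi(0,T)|\ge\log|e^{T(H+i\Lambda)}|.$$

Assertion (d) follows from (2.6). Q.E.D.

**Remarks.** Suppose that $R$ is nonsingular. By (b), $\{U_n\}$ can be tight only if $\beta>1/2$. Thus the rate exponent in Theorem 2(a) is below $3/2$ in every dimension. Example (i) shows that this bound cannot be lowered.

For symmetric Cauchy tails, the time scale and the normalization are exactly those of [1], with $H$ now a principal value. By (d) with $f=0$, the eigenvalue condition (A4) of [1] remains necessary for tightness. By Theorem 3 it is sufficient when $r=1$, since then $\lambda=H$.

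It is not sufficient when $r=2$. Let $H_n=-I+b\,c_nG$, where $b>0$, the $c_n$ are independent standard Cauchy variables and $G$ is rotation by a right angle. Then $H=-I$ for every $b$, but $\ell\equiv b-1$, so $\lambda=b-1$. For affine $h$ and $\alpha<1$, under (B1) and (B2), $U_n$ converges in distribution if $b<1$, and $|U_n|\to\infty$ in probability if $b\ge1$.
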